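# Counting the Critical Points of Matrix Factorization for Trace Norm Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Trace norm regularized problems are often solved through a non-convex factorization. Ciliberto, Stamos and Pontil showed that a critical point of the factorized problem solves the convex one exactly when no singular value of the gradient of the loss exceeds the regularization parameter. We ask what is encoded in the number $s$ of singular values that do exceed it. Give a critical point of rank $k$ the weight $x^k(1-x)^s$, where $0<x<1$. For every smooth convex loss with nondegenerate critical points, we prove that these weights add up to at least one, and that each spurious local minimizer raises the bound by twice its weight. The sum equals one exactly when the critical points match the leaves of a full binary tree, with $k$, $s$ and the Morse index counting the ones, zeros and inversions of a leaf. Every tree of admissible depth occurs. For strongly convex losses we prove the opposite inequality for the critical points that satisfy a spectral separation condition. As applications, we express the rank of the solution as a signed count of critical points and obtain exponential lower bounds on their number, including for matrix completion with an arbitrary mask.

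## 1 Introduction

Trace norm regularization is a standard tool for estimating low rank matrices in collaborative filtering and multitask learning. At large scale, the unknown matrix is usually written as a product of two thin factors [2]. This saves memory, but creates critical points that the convex problem does not have.

Ciliberto, Stamos and Pontil [1] described these points in terms of the singular vectors of the gradient of the loss. They observed that a critical point stays critical when a zero column is appended to both factors, and that a singular value above the regularization parameter then gives a descent direction. Their meta-algorithm adds columns until no such singular value remains. All widths therefore share one list of critical points, and it is natural to ask which lists are possible.

The answer is classical for the squared Frobenius loss, where critical points correspond to subsets of singular values [3, 4]. Related descriptions exist for orthogonally invariant constraints, regularized deep factorizations and problems that reduce to diagonal form [5, 6, 7]. For weighted quadratic losses, algebraic methods count complex critical points, which bounds the number of real ones from above [8]. For more general losses, recent work gives sharp restricted isometry conditions under which second-order critical points are optimal or accurate [9, 10]. That work does not count saddle points, and its hypotheses exclude matrix completion.

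In this paper we prove counting laws that need no symmetry or conditioning assumption. They are stated in terms of the Kraft sum of coding theory [11]. We also classify the lists for which this sum is as small as possible.

Sec. 2 introduces the setting and the questions. Sec. 3 states the results, and Sec. 4 applies them to two examples. Auxiliary results and proofs are in the Appendix.

## 2 Background and Problem Setting

Let $\lambda>0$ and let $\ell:\mathbb R^{n\times m}\to\mathbb R$ be convex and $C^\infty$. Without loss of generality $n\ge m$. The convex objective and its factorized form of width $r\geq 0$ are

$$
f(W)=\ell(W)+\lambda\|W\|_*,\qquad g_r(A,B)=\ell(AB^\top)+\frac\lambda2\big(\|A\|_F^2+\|B\|_F^2\big).
$$

We assume that $f$ is coercive, which holds if $\ell$ is bounded below. Then every $g_r$ is coercive. We stack the factors into $X=[A;B]\in\mathbb R^{(n+m)\times r}$. The function $g_r$ is invariant under right multiplication by the orthogonal group $O(r)$, and $g_{r+1}([X\ 0])=g_r(X)$.

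### 2.1 Critical Matrices

We have $\nabla g_r(X)=S(AB^\top)X$, where

$$
S(W)=\begin{pmatrix}\lambda I&\nabla\ell(W)\\ \nabla\ell(W)^\top&\lambda I\end{pmatrix}.
$$

By [1, Prop. 2], a critical point satisfies $A^\top A=B^\top B$, and the reduced SVD $W=U\Sigma V^\top$ of its product satisfies

$$
\nabla\ell(W)V=-\lambda U,\qquad \nabla\ell(W)^\top U=-\lambda V. \tag{1}
$$

We call any solution $W$ of (1) a *critical matrix*, and put $X_W=[U\Sigma^{1/2};V\Sigma^{1/2}]$. For $r\ge\operatorname{rank}W$, the critical points of $g_r$ with product $W$ form the single orbit $[X_W\ 0]\,O(r)$, on which $g_r=f(W)$. By (1), $W$ minimizes $f$ on its own ray, so $f(W)\le f(0)$.

**Definition 1 (Type of a Critical Matrix).** The *type* of $W$ is the triple $(k,s,i)$, where

- $k$ is the rank of $W$;
- $s$, the *excess*, is the number of singular values of $\nabla\ell(W)$ larger than $\lambda$;
- $i$, the *index*, is the number of negative eigenvalues of $\nabla^2g_k(X_W)$.

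We call $W$ *spurious* if $X_W$ is a local but not a global minimizer of $g_k$.

The criterion of [1, Thm. 3] says that $W$ minimizes $f$ if and only if $s=0$. The excess is also the number of negative eigenvalues of $S(W)$. At $[X_W\ 0]$, the Hessian of $g_r$ in the direction $[\xi\ \zeta]$ is

$$
\nabla^2g_k(X_W)[\xi,\xi]+\operatorname{tr}\big(\zeta^\top S(W)\zeta\big). \tag{2}
$$

Hence the Morse index at width $r$ is $i+(r-k)s$. In particular, every non-global local minimizer of any $g_r$ comes from a spurious matrix of rank $r$.

We call $W$ *nondegenerate* if

- (N1) the multiplicity of $\lambda$ as a singular value of $\nabla\ell(W)$ is exactly $k$;
- (N2) the kernel of $\nabla^2g_k(X_W)$ is the tangent space of the orbit of $X_W$.

By (2), the kernel of the Hessian is then the tangent space of the orbit at every width. We call the problem nondegenerate if all its critical matrices are. In that case there are finitely many of them, and $f$ has a unique minimizer, whose rank we denote by $r_*$.

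**Proposition 2 (Genericity).**

*(a) For almost every $C\in\mathbb R^{n\times m}$, all critical matrices of the loss $\ell-\langle C,\cdot\rangle$ are nondegenerate.*

*(b) Let $\mathcal A:\mathbb R^{n\times m}\to\mathbb R^p$ be linear. For almost every $y$, the problem with loss $\frac12\|\mathcal AW-y\|^2$ is nondegenerate or has infinitely many critical matrices.*

### 2.2 The Fully Observed Case

Define the type of a binary word as $(k,s,i)$, where $k$ counts its ones, $s$ its zeros, and $i$ its *inversions*, that is, pairs consisting of a zero and a later one.

Let $\ell(W)=\frac12\|W-Y\|_F^2$, with the singular values of $Y$ distinct and different from $\lambda$. A critical matrix keeps some of the $r_*$ singular values above $\lambda$ and shrinks them by $\lambda$. Listing these $r_*$ values in decreasing order, write 1 for those kept and 0 for the others. The critical matrices then correspond to the $2^{r_*}$ words of length $r_*$, and the types agree (Lemma A.1).

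This description relies on one SVD that diagonalizes all critical matrices at once. A general loss has no such SVD, which raises two questions.

- **Which critical points must exist?** Do their ranks, excesses and indices obey a law that is independent of the loss?
- **Which landscapes are the simplest?** Are there others as economical as the fully observed one?

## 3 Analysis

We study the *Kraft sum*

$$
K(x)=\sum_{W\text{ critical}}x^{k(W)}(1-x)^{s(W)},\qquad 0<x<1.
$$

In the fully observed case it equals one, by the binomial theorem. Our main results are as follows.

- (Thm. 3) We always have $K(x)\ge1$, and a signed version of the sum is exactly one.
- (Thms. 4 and 5) The lists of types with $K(x)=1$ are exactly those of the full binary trees of depth at most $m$.
- (Thm. 6) For strongly convex losses, the critical matrices with separated spectra contribute at most one.

**Remark.** For vectors with an $\ell_1$ penalty and a strictly convex loss, the analogous sum equals one, by a sampling argument in the style of [12, 13]. Keep each coordinate with probability $x$ and solve the restricted problem. A given critical point is the outcome exactly when its $k$ active coordinates are kept and its $s$ violated ones are dropped.

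This argument fails for matrices, since a minimizer with prescribed row space need not be critical. The identity fails as well (Sec. 4.2). We use equivariant Morse theory [14, 15] instead. From the literature on homological stability [16] we borrow the idea of collecting the homology of all widths into one module.

### 3.1 A Lower Bound and a Sum Rule

**Theorem 3 (Kraft Bound).** *If the problem is nondegenerate, then for all $0<x<1$*

$$
K(x)\ \ge\ 1+2\sum_{W\text{ spurious}}x^{k}(1-x)^{s}. \tag{3}
$$

*Moreover, as polynomials in $x$,*

$$
\sum_{W\text{ critical}}(-1)^{i}\,x^{k}(1-x)^{\lceil s/2\rceil}(1+x)^{\lfloor s/2\rfloor}=1. \tag{4}
$$

The factor 2 in (3) is optimal, as Sec. 4.2 shows. Identity (4) gives a test that any complete enumeration of the critical points must pass.

### 3.2 The Case of Equality

A finite binary tree is *full* if each node has either no children or two. We identify a node with the word that describes the path to it from the root.

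**Theorem 4 (Minimal Landscapes Are Trees).** *For a nondegenerate problem, the following are equivalent.*

*(a) $K(x)=1$ for some $x\in(0,1)$.*

*(b) There is a type-preserving bijection between the critical matrices and the leaves of a full binary tree.*

In this case $K\equiv1$, so by (3) no width has a non-global local minimizer. If $r_*\ge1$ and each stage of the meta-algorithm of [1] ends at a second-order critical point, it then stops exactly at width $r_*$.

Since $k+s\le m$, the tree has depth at most $m$. There is no other restriction, even for nearly perfect conditioning.

**Theorem 5 (Every Tree Occurs).** *Let $\eta\in(0,1)$. Every full binary tree of depth at most $m$ arises in Theorem 4 from a nondegenerate problem with $(1-\eta)I\preceq\nabla^2\ell\preceq(1+\eta)I$.*

For example, the tree with leaves $0,10,110,\dots,1^{r_*}$ gives a problem with only $r_*+1$ critical matrices. Thus the count $2^{r_*}$ of Sec. 2.2 is not a general lower bound, whereas its Kraft sum is.

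### 3.3 Uniqueness and the Opposite Inequality

Suppose that $\mu I\preceq\nabla^2\ell\preceq LI$ with $\mu>0$. For a critical matrix $W$, let $\sigma_1,\dots,\sigma_k$ be its nonzero singular values. Let $\lambda+e_1\ge\dots\ge\lambda+e_s$ be the singular values of $\nabla\ell(W)$ above $\lambda$.

We call $W$ *separated* if no ratio $e_a/\sigma_b$ lies in $[\mu,L]$. Its *word* is obtained by sorting the numbers $c\sigma_b$ and $e_a$ in decreasing order, writing 1 for the former and 0 for the latter. The result is the same for all $c\in[\mu,L]$.

**Theorem 6 (A Word Determines Its Critical Matrix).** *A separated critical matrix has the type of its word. Let $W,W'$ be separated, with words $w,w'$. Suppose that, for every $p\le\min(|w|,|w'|)$, the first $p$ letters of $w'$ contain at least as many ones as those of $w$. Then $f(W')\le f(W)$, with equality only if $W=W'$.*

*Consequently, distinct separated matrices have distinct words, none of which is a prefix of another, and*

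$$
\sum_{W\text{ separated}}x^k(1-x)^s\le1 .
$$

Nondegeneracy is not needed here. The special case in which all ones precede all zeros corresponds to known optimality certificates under a rank constraint, see [17]. Theorem 6 extends this comparison to saddle points of every index, using the subspace intersection behind Wielandt's minimax principle [18]. If a nondegenerate problem has only separated critical matrices, Theorems 3 and 6 show that their words are precisely the leaves of a full tree.

### 3.4 The Number of Critical Points

**Corollary 7.** *Let the problem be nondegenerate, and let $\rho$ be the least value of $k+s$ over its critical matrices.*

*(a) There are at least $2^\rho$ critical matrices.*

*(b) For $r\le\rho$ and $i\le\rho-r$, the number with rank $r$ and index $i$ is at least the number of partitions of $i$ into at most $r$ parts.*

*(c) At least $r_*$ critical matrices have excess exactly one. Moreover,*

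$$
r_*=\sum_{s(W)=1}(-1)^{i(W)}+2\sum_{s(W)=2}(-1)^{i(W)}.
$$

*(d) Suppose $\mu I\preceq\nabla^2\ell\preceq LI$ with $\mu>0$, and $r_*\geq1$. Then $\rho\ge(\mu/L)^2\sum_a e_a^2/e_1^2$, with the $e_a$ evaluated at $W=0$.*

The bounds in (a)–(c) are attained in the fully observed case.

## 4 Examples

### 4.1 Matrix Completion

Let $\ell(W)=\frac12\|M\odot(Y-W)\|_F^2$ for a binary mask $M$. Let $\rho_\lambda(Y)$ be the least number of singular values above $\lambda$ among all matrices that agree with $Y$ on the observed entries.

**Corollary 8.** *For every mask, every $\lambda>0$ and almost every $Y$, there are at least $2^{\rho_\lambda(Y)}$ critical matrices.*

Suppose $p$ entries are observed. The observed parts of matrices of rank less than $p/(n+m)$ form a semialgebraic cone of dimension less than $p$. If the data are farther than $\lambda\sqrt m$ from this cone, truncating the SVD of a completion shows that $\rho_\lambda(Y)\ge p/(n+m)$. The count is then exponential in the average number of observations per row and column.

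### 4.2 A Spurious Minimizer

On $2\times2$ matrices, take

$$
\ell(W)=\tfrac12(W_{11}-\lambda-5)^2+\tfrac12(W_{22}-\lambda-4)^2+W_{12}^2+W_{21}^2 .
$$

There are six critical matrices, all nondegenerate.

| Matrix | Type $(k,s,i)$ | Role |
|---|---|---|
| $0$ | $(0,2,0)$ | origin |
| $\begin{pmatrix}1&\pm\sqrt2\\ \pm\sqrt2&2\end{pmatrix}$ | $(1,1,1)$ | two saddles |
| $\operatorname{diag}(0,4)$ | $(1,1,0)$ | spurious |
| $\operatorname{diag}(5,0)$ | $(1,1,0)$ | optimal at width one |
| $\operatorname{diag}(5,4)$ | $(2,0,0)$ | minimizer of $f$ |

Here $K(x)=1+2x(1-x)$, so (3) is an equality.

## 5 Conclusions

The singular values that violate the optimality criterion of [1] constrain the landscape at all widths together. They give a lower bound and an exact sum rule for every nondegenerate convex loss, and the extremal cases are classified by binary trees. We have not characterized the possible lists of types when $K(x)>1$. It would also be useful to know how large $K(x)$ is under random sampling, since by (3) an upper bound limits the total weight of the spurious minimizers.

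# Appendix

## A Auxiliary Results

### A.1 Quadratic Models

For a critical matrix $W$, define $\sigma_b$ and $e_a$ as in Sec. 3.3. For $c>0$, put $T=cW-\nabla\ell(W)$ and

$$
q_{W,c}(Z)=\ell(W)+\langle\nabla\ell(W),Z-W\rangle+\frac c2\|Z-W\|_F^2+\lambda\|Z\|_* .
$$

**Lemma A.1.**

*(a) The singular values of $T$ above $\lambda$ are the $k+s$ numbers $\lambda+c\sigma_b$ and $\lambda+e_a$.*

*(b) The minimum of $q_{W,c}$ over matrices with rows in a subspace $\mathcal V\subseteq\mathbb R^m$ is*

$$
f(W)+\frac1{2c}\Big(\sum_b(c\sigma_b)^2-\sum_j\big(\sigma_j(T|_{\mathcal V})-\lambda\big)_+^2\Big).
$$

*For $\mathcal V=\mathbb R^m$, the minimizer has rank $k+s$.*

*(c) Suppose $e_a\ne c\sigma_b$ for all $a,b$. Then the factorized form of $q_{W,c}$ satisfies (N2) at $X_W$, with index $\#\{(a,b):e_a>c\sigma_b\}$.*

**Proof.** By (1), we can choose orthonormal bases in which $W$ and $-\nabla\ell(W)$ are nonnegative diagonal matrices, with first $k$ entries $\sigma_b$ and $\lambda$ respectively. This gives (a).

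Up to a constant, $q_{W,c}(Z)=\frac c2\|Z\|_F^2-\langle T,Z\rangle+\lambda\|Z\|_*$. This expression equals $-\frac c2\sum_b\sigma_b^2$ at $W$. Its restricted minimum is found by soft-thresholding $T|_{\mathcal V}$, which gives (b).

The Hessian in (c) is $c\|\dot AB^\top+A\dot B^\top\|_F^2+\operatorname{tr}(\dot X^\top S\dot X)$, and it splits into blocks. The first $k$ rows $\dot A_1,\dot B_1$ contribute

$$
c\|\dot A_1\Sigma^{1/2}+\Sigma^{1/2}\dot B_1^\top\|_F^2+\lambda\|\dot A_1-\dot B_1\|_F^2 ,
$$

which is nonnegative and vanishes exactly along the orbit. For $k<a\le m$, the entries $\alpha=\dot A_{ab}$ and $\beta=\dot B_{ab}$ contribute

$$
(\lambda+c\sigma_b)(\alpha^2+\beta^2)-2\tau_a\alpha\beta,
$$

where $\tau_a$ is the $a$-th diagonal entry of $-\nabla\ell(W)$. This form has eigenvalues $\lambda+c\sigma_b\pm\tau_a$. Rows with $a>m$ contribute positive definite terms. ∎

### A.2 Equivariant Homology

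All homology has coefficients in $\mathbb F_2$, and $H^G_*$ denotes Borel equivariant homology. We use two standard facts.

**(T1)** [14; 15, §1]. Let a compact Lie group $G$ act orthogonally on a Euclidean space. Let $g$ be smooth, invariant and coercive, with finitely many critical orbits, each having the kernel of the Hessian as its tangent space.

If $[a,b]$ contains no critical value, then $\{g\le a\}\subseteq\{g\le b\}$ is an equivariant homotopy equivalence; $b=\infty$ is allowed. Crossing a critical value attaches the negative disc bundles of its orbits. The inclusion of these disc bundles, relative to their boundaries, induces an isomorphism onto the relative equivariant homology of the two sublevel sets.

**(T2)** [19]. The ring $H^*(BO(j))=\mathbb F_2[w_1,\dots,w_j]$ is the ring of symmetric polynomials in $H^*(BO(1)^j)$. The mod 2 Euler class of $s$ copies of the universal bundle is $w_j^s$. Dually, block sum of orthogonal matrices gives a polynomial ring

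$$
R=\bigoplus_{j\ge0}H_*(BO(j))=\mathbb F_2[b_0,b_1,b_2,\dots],
$$

where $b_a$ generates $H_a(BO(1))$.

We grade $R$ by width and homological degree, so $b_a$ has bidegree $(1,a)$. Write $\mathfrak p_s=(b_0,\dots,b_{s-1})$, with $\mathfrak p_0=0$.

For a bigraded $R$-module $\mathcal M$, let $h_{\mathcal M}=\sum_{r,d}\dim(\mathcal M_{r,d})\,x^rt^d$ and $\pi_{\mathcal M}=h_{\mathcal M}/h_R$. Both are additive on short exact sequences, and

$$
\pi_{R/\mathfrak p_s}=\prod_{j=0}^{s-1}(1-xt^j).
$$

**Lemma A.2.** *Finitely presented bigraded $R$-modules are closed under kernels, images, cokernels and extensions. For such a module, $\pi_{\mathcal M}$ is a polynomial. If $\mathcal M\ne0$, then $\pi_{\mathcal M}(x,1)>0$ for $0<x<1$.*

**Proof.** A finite presentation, or a map between two such modules, involves only a Noetherian subring $R'=\mathbb F_2[b_0,\dots,b_{D-1}]$. Since $R$ is free over $R'$, kernels, images and cokernels can be computed over $R'$. Extensions of finitely presented modules are finitely presented over any ring.

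If $\mathcal M=\mathcal M'\otimes_{R'}R$, then $\pi_{\mathcal M}=h_{\mathcal M'}\prod_{j<D}(1-xt^j)$. This is a polynomial by Hilbert's theorem. At $t=1$ it equals $(1-x)^D\sum_r\dim(\mathcal M'_r)x^r$, and the series converges for $0<x<1$. ∎

Consider a family of $O(r)$-invariant sets, one for each width, that is preserved by appending zero columns. Appending $j$ columns is equivariant for $O(r)\times O(j)\to O(r+j)$, with $O(j)$ acting trivially on the source. By the Künneth formula, the direct sum over $r$ of the equivariant homology groups is therefore an $R$-module. The same holds for pairs of families, and by naturality their long exact sequences are $R$-linear.

Assume the problem is nondegenerate. Let $c_1<\dots<c_\nu$ be the values of $f$ at its critical matrices. For small $\varepsilon>0$, define

$$
\mathcal M_a=\bigoplus_rH_*^{O(r)}\big(\{g_r\le c_a+\varepsilon\}\big),
$$

$$
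\mathcal C_a=\bigoplus_rH_*^{O(r)}\big(\{g_r\le c_a+\varepsilon\},\{g_r\le c_a-\varepsilon\}\big),
$$

and put $\mathcal M_0=0$. By (T1), $\mathcal M_\nu=R$, and there are long exact sequences

$$
\cdots\to\mathcal M_{a-1}\to\mathcal M_a\to\mathcal C_a\xrightarrow{\ \partial\ }\mathcal M_{a-1}\to\cdots, \tag{5}
$$

where $\partial$ has bidegree $(0,-1)$.

**Lemma A.3 (The Module of a Critical Matrix).** *We have $\mathcal C_a=\bigoplus_{f(W)=c_a}\mathcal C_W$. If $W$ has type $(k,s,i)$, then $\mathcal C_W\cong R/\mathfrak p_s$, with generator in bidegree $(k,i)$.*

**Proof.** Let $E$ and $E'$ be the negative eigenspaces of $\nabla^2g_k(X_W)$ and $S(W)$, of dimensions $i$ and $s$. At width $k+j$, the stabilizer of $[X_W\ 0]$ is $O(j)$. By (2), the negative eigenspace there is $E\oplus(E')^j\cong\mathbb R^i\oplus\mathbb R^{s\times j}$. The stabilizer acts only on the second summand.

Let $D_j$ be the ball of radius $\delta$ in this space, embedded by $(\xi,\zeta)\mapsto[X_W+\xi\ \ \zeta]$. The value of $g_{k+j}$ depends on $\zeta$ only through $\zeta\zeta^\top$. Taylor's formula thus gives $\delta,\gamma>0$, independent of $j$, such that

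$$
g_{k+j}\le f(W)-\gamma\big(\|\xi\|_F^2+\|\zeta\|_F^2\big)\quad\text{on }D_j .
$$

Take $\varepsilon<\gamma\delta^2$ for each of the finitely many $W$. The negative disc bundle is $O(k+j)\times_{O(j)}D_j$. By (T1), the contribution of $W$ to $\mathcal C_a$ is

$$
\mathcal C_W=\bigoplus_jH_*^{O(j)}(D_j,\partial D_j).
$$

The embeddings commute with appending zero columns, so this identification is $R$-linear.

After removing the shift $(k,i)$, we are left with the module

$$
\mathcal T_s=\bigoplus_jH_*^{O(j)}\big(\mathbb R^{s\times j},\mathbb R^{s\times j}\setminus\{0\}\big).
$$

Passing from absolute to relative homology gives an $R$-linear map $R\to\mathcal T_s$. Under the Thom isomorphism, its dual in width $j\geq1$ is multiplication by $w_j^s$, which is injective. In width zero it is the identity. Hence the map is onto.

In width one it kills $b_0,\dots,b_{s-1}$, for degree reasons, so it factors through $R/\mathfrak p_s$. In width $j$, both $R/\mathfrak p_s$ and $\mathcal T_s$ have Poincaré series $t^{js}/\prod_{l=1}^j(1-t^l)$. The induced map is therefore an isomorphism. ∎

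### A.3 Chains of Ideals

Call a chain of bigraded ideals $0=I_0\subset I_1\subset\dots\subset I_N=R$ *admissible* if each quotient $I_a/I_{a-1}$ is a shifted copy of some $R/\mathfrak p_s$. If its generator has bidegree $(k,i)$, we say that the step has type $(k,s,i)$.

The next lemma plays the role that the skew two families theorem [P. Frankl, *European J. Combin.* 3, 1982] plays for set systems.

**Lemma A.4.** *An admissible chain has at most as many steps of a given type as there are binary words of that type.*

**Proof.** Fix $s$. Let $\Lambda=\mathbb F_2[b_0,\dots,b_s,b_s^{-1}]$, regarded as an $R$-algebra in which $b_j=0$ for $j>s$.

We have $\operatorname{Tor}_1^R(R/\mathfrak p_{s'},\Lambda)=0$ for every $s'$. For $s'\le s$, this holds because $b_0,\dots,b_{s'-1}$ is a regular sequence on $\Lambda$. For $s'>s$, it holds because $b_s$ acts on the Tor module both invertibly and as zero.

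Each $R/I_a$ is filtered by such modules, so $\operatorname{Tor}_1^R(R/I_a,\Lambda)=0$. Consequently

$$
(I_a/I_{a-1})\otimes\Lambda\longrightarrow(R/I_{a-1})\otimes\Lambda
$$

is injective.

Let $\varphi_a\in I_a$ be a homogeneous element generating a step with quotient $R/\mathfrak p_s$. The source of this injection is then $\mathbb F_2[b_s^{\pm1}]\ne0$, generated by $\varphi_a$. Hence

$$
\varphi_a\notin I_{a-1}+(b_{s+1},b_{s+2},\dots).
$$

All earlier generators lie in $I_{a-1}$. The generators of the steps with this value of $s$ therefore have linearly independent images in $\mathbb F_2[b_0,\dots,b_s]$.

The monomials of bidegree $(k,i)$ in that ring are $b_{z_1}\cdots b_{z_k}$, with $0\le z_1\le\dots\le z_k\le s$ and $\sum z_j=i$. They correspond to the words of type $(k,s,i)$, by letting $z_j$ count the zeros before the $j$-th one. ∎

## B Proofs

**Proof of Proposition 2.** We first prove (N1).

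(a) Consider pairs $(W,G)$, with $W$ of rank $k$, that satisfy (1) with $G$ in place of $\nabla\ell(W)$. They form a semialgebraic set of dimension $k(n+m-k)+(n-k)(m-k)=nm$. Those for which $\lambda$ has multiplicity greater than $k$ form a subset of smaller dimension. Its image under the smooth map $(W,G)\mapsto\nabla\ell(W)-G$ is null, and contains every $C$ for which (N1) fails at rank $k$.

(b) For $z\in\mathbb R^p$, let $U_z,V_z$ contain paired singular vectors of $\mathcal A^*z$ for the singular value $\lambda$. Put $F_z=\{U_zPV_z^\top:P\succeq0\}$, or $F_z=\{0\}$ if there are none. By (1), the critical matrices are the $W\in F_z$ with $y=z+\mathcal AW$.

Partition $\mathbb R^p$ into finitely many semialgebraic manifolds $\mathcal Z$ on which the multiplicity of $\lambda$ is constant. Along $\mathcal Z$, the matrix $S$ formed from the gradient $-\mathcal A^*z$ has constant rank. Its derivative therefore vanishes as a quadratic form on $\ker S$. This says that $\mathcal AF_z$ is orthogonal to the tangent space of $\mathcal Z$, so $\dim\mathcal Z+\dim\mathcal AF_z\le p$.

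It follows that the points $z+u$, with $u$ in the relative boundary of $\mathcal AF_z$, form a semialgebraic set of dimension less than $p$. Take $y$ outside this set, with finitely many critical matrices, and let $W$ be one of them. Then $\mathcal AW\in\operatorname{ri}(\mathcal AF_z)=\mathcal A(\operatorname{ri}F_z)$.

The convex set $\{W'\in F_z:\mathcal AW'=\mathcal AW\}$ consists of critical matrices, so it equals $\{W\}$. Thus $W\in\operatorname{ri}F_z$, which is (N1), and $\mathcal A$ is injective on the span of $F_z$.

We prove (N2) in both cases together, taking $\mathcal A$ to be the identity in (a). Regard $g_k$ as a function on the manifold of full column rank matrices $X$ modulo $O(k)$, depending on the parameter $C$ or $y$. By parametric transversality, for almost every parameter, (N2) holds at each critical point where $dg_k$ is transverse to zero jointly in the point and the parameter.

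Joint transversality can fail only if the kernel of the Hessian contains some $\dot X$, not tangent to the orbit, with $\mathcal A\dot W=0$. Here $\dot W=\dot AB^\top+A\dot B^\top$. In both cases $\mathcal A\dot W=0$ gives $\nabla^2\ell[\dot W]=0$, and hence $S\dot X=0$. By (N1), $\dot X=XH$ for a square matrix $H$, so $\dot W=A(H+H^\top)B^\top$. The map $\mathcal A$ is injective on matrices of this form. Therefore $H$ is skew and $\dot X$ is tangent to the orbit, a contradiction. ∎

**Proof of Theorem 3.** Let $\mathcal J_a\subseteq\mathcal M_{a-1}$ be the image of $\partial$ in (5). Let $\mathcal N_a$ be the kernel of $\mathcal M_a\to\mathcal M_\nu=R$, and let $\mathcal B_a$ be the image of $\mathcal N_a$ in $\mathcal C_a$. By Lemmas A.2 and A.3 and induction on $a$, all these modules are finitely presented.

Exactness of (5) gives

$$
\pi_{\mathcal C_a}=\pi_{\mathcal M_a}-\pi_{\mathcal M_{a-1}}+(1+t)\pi_{\mathcal J_a}.
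$$

It also gives an exact sequence

$$
0\to\mathcal J_a\to\mathcal N_{a-1}\to\mathcal N_a\to\mathcal B_a\to0.
$$

Since $\mathcal N_0=\mathcal N_\nu=0$, we obtain $\sum_a\pi_{\mathcal J_a}=\sum_a\pi_{\mathcal B_a}$. Summing over $a$ and using Lemma A.3 yields

$$
\sum_W t^{i}x^{k}\prod_{j=0}^{s-1}(1-xt^j)=1+(1+t)\sum_a\pi_{\mathcal B_a}(x,t). \tag{6}
$$

Every term is a polynomial. Setting $t=-1$ gives (4).

Now let $W$ be spurious, with rank $k$ and value $c_a$. Its index is zero. Let $X'$ be a global minimizer of $g_k$, so that $g_k(X')\le c_a-\varepsilon$. The sum of the two point classes $[X_W]+[X']$ lies in $\mathcal M_a$, in bidegree $(k,0)$. It maps to zero in $R$, because the whole parameter space is connected. In $\mathcal C_a$ it maps to the generator of $\mathcal C_W$.

Since $\mathcal B_a$ is a submodule, it contains the direct sum of the modules $\mathcal C_W$ over all spurious $W$ at that level. Lemma A.2, applied to the quotient, gives

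$$
\pi_{\mathcal B_a}(x,1)\ \ge\sum_{W\text{ spurious},\ f(W)=c_a}x^k(1-x)^s .
$$

Setting $t=1$ in (6) proves (3). ∎

**Proof of Theorem 4.** Suppose (b) holds. Walk down the tree, choosing 1 with probability $x$ at each node. A leaf of type $(k,s,i)$ is reached with probability $x^k(1-x)^s$. Hence $K(x)=1$ for all $x$.

Suppose (a) holds. By (6) and Lemma A.2, every $\mathcal B_a$ vanishes, and hence so does every $\mathcal J_a$. By (5), the $\mathcal M_a$ form a chain of ideals of $R$ with quotients $\mathcal C_a$. Taking the summands $\mathcal C_W$ one at a time gives an admissible chain. It has one step for each critical matrix, of the same type.

Any step $I\subset I+(\varphi)$ of type $(k,s,i)$ can be split as

$$
I\subset I+(b_s\varphi)\subset I+(\varphi).
$$

The two new quotients are copies of $R/\mathfrak p_s$ and $R/\mathfrak p_{s+1}$. Their types are $(k+1,s,i+s)$ and $(k,s+1,i)$. These are the types obtained by appending 1 and 0 to a word of type $(k,s,i)$.

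We assign words to the steps in order of increasing length $k+s$. Suppose that all steps of length less than $d$ have received distinct words of the correct types, none a prefix of another. Split these steps repeatedly until their pieces have length $d$. With multiplicity, the types of the pieces are those of the words of length $d$ that extend an assigned word.

Apply Lemma A.4 to this refined chain. For each type of length $d$, the number of original steps of that type is at most the number of words of that type that extend no assigned word. We can therefore assign such words to all original steps of length $d$.

The result is a finite set of words, none a prefix of another, of total probability $K(x)=1$. Every sufficiently long word must then extend one of them. They are thus the leaves of a full binary tree. ∎

**Proof of Theorem 5.** Choose a bounded smooth function $\theta$ with $\theta(z)=z$ on $[-2,2]$, $|\theta'|\le1$ and $|\theta''|\le\eta/2$. For $1\le j\le m$, choose a smooth $\chi_j:\mathbb R^{j-1}\to[-1,1]$ with bounded derivatives. Near each $u\in\{0,1\}^{j-1}$, require $\chi_j=1$ if $u$ is an internal node of the tree, and $\chi_j=-1$ otherwise.

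For small $\varepsilon>0$, put $z_j=W_{jj}/\varepsilon^j$ and define

$$
\psi(W)=\sum_{j=1}^m\varepsilon^{2j}\,\theta(z_j)\,\chi_j(z_1,\dots,z_{j-1}),\qquad
\ell(W)=\frac12\|W\|_F^2-\lambda\sum_jW_{jj}-\psi(W).
$$

The second derivative of the $j$-th term of $\psi$ in $W_{jj}$ is $\theta''\chi_j$. All its other second derivatives are $O(\varepsilon)$, uniformly in $W$. Thus $\|\nabla^2\psi\|\le\eta$ for small $\varepsilon$.

We have $\nabla\ell(W)=W-T$, where $T$ is diagonal with entries $\lambda+y_j>0$, and

$$
y_j=\frac{\partial\psi}{\partial W_{jj}}=\varepsilon^j\big(\theta'(z_j)\chi_j+O(\varepsilon^2)\big),\qquad |y_j|\le2\varepsilon^j.
$$

Let $W$ be critical. By (1), each of its singular pairs is a singular pair of $T$, with singular value increased by $\lambda$. Hence the last $n-m$ rows of $W$ vanish and its top block is $\operatorname{diag}(y)\Pi$. Here $\Pi$ is an orthogonal projection that commutes with $\operatorname{diag}(y)$ and is supported on the coordinates with $y_j>0$. In particular, $0\le z_j\le2$ and $\theta'(z_j)=1$.

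We show by induction that each $z_j$ is within $O(\varepsilon^2)$ of $\{0,1\}$. If this holds before position $j$, then $y_l=\varepsilon^l(\pm1+O(\varepsilon^2))$ for all $l\le j$. So $y_j$ differs from every other entry of $y$. This forces $\Pi_{jj}\in\{0,1\}$ and proves the claim for $j$.

All the $\chi_j$ are therefore locally constant at $z$. It follows that $y_j=\pm\varepsilon^j$ exactly, that $W$ is diagonal, and that $z\in\{0,1\}^m$. Moreover, $z_j=1$ is possible only if $z_1\cdots z_{j-1}$ is an internal node. Hence $z$ is a leaf $w$ followed by zeros. Conversely, every such $z$ satisfies (1).

Near this matrix, $\ell=\frac12\|\cdot-T\|_F^2$ up to a constant. The entries of $T$ are $\lambda+\varepsilon^j$ for $j\le|w|$ and $\lambda-\varepsilon^j$ for $j>|w|$. Thus (N1) holds, and Lemma A.1(c) shows that $W$ is nondegenerate with the type of $w$. ∎

**Proof of Theorem 6.** The Hessian $\nabla^2g_k(X_W)$ lies between those of the factorized models with $c=\mu$ and $c=L$. By Lemma A.1(c), both have index equal to the number of inversions of $w$. This proves the claim about types.

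Choose $0<\mu'<\mu$ and $L'>L$ such that $W$ and $W'$ remain separated for $[\mu',L']$. Put $q=q_{W,L'}$ and $q'=q_{W',\mu'}$, with associated matrices $T$ and $T'$. Then $q\ge f$, with equality only at $W$. Likewise $q'\le f$, with equality only at $W'$.

Let $p_1<\dots<p_k$ be the positions of the ones in $w$. Extend $w'$ by ones to length $m$, and let $p'_1<p'_2<\cdots$ be the positions of its ones. The hypothesis gives $p'_j\le p_j$ for $j\le k$.

Let $E_p$ be the span of the first $p$ right singular vectors of $T$. Let $E'_p$ be the span of the right singular vectors of $T'$ numbered $p,\dots,m$. There is a $k$-dimensional subspace $\mathcal V$ such that

$$
\dim(\mathcal V\cap E_{p_j})\ge j,\qquad \dim(\mathcal V\cap E'_{p_j})\ge k-j+1\qquad(1\le j\le k).
$$

Indeed, flags in general position admit a basis with $E_p=\langle v_1,\dots,v_p\rangle$ and $E'_p=\langle v_p,\dots,v_m\rangle$, and we take $\mathcal V=\langle v_{p_1},\dots,v_{p_k}\rangle$. The general case follows by taking limits in the compact Grassmannian.

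By the Courant–Fischer theorem,

$$
\sigma_j(T|_{\mathcal V})\ge\sigma_{p_j}(T),\qquad \sigma_j(T'|_{\mathcal V})\le\sigma_{p_j}(T')\le\sigma_{p'_j}(T').
$$

The positions appended to $w'$ carry singular values at most $\lambda$. Lemma A.1(a,b) therefore shows that, over matrices with rows in $\mathcal V$, we have $\min q\le f(W)$ and $\min q'\ge f(W')$. If $Z$ attains the first minimum, then

$$
f(W)\ge q(Z)\ge f(Z)\ge q'(Z)\ge f(W').
$$

Equality forces $W=Z=W'$.

If one of the two words is a prefix of the other, the hypothesis holds in both directions, so $W=W'$. The events that a sequence of independent coin tosses starts with the word of a given separated matrix are thus disjoint. Their probabilities add up to at most one. ∎

**Proof of Corollary 7.** (a) Setting $x=1/2$ in (3) gives $\sum_W2^{-(k+s)}\ge1$.

(b) Multiplying (6) by $h_R$ shows that $\sum_Wh_{\mathcal C_W}\ge h_R$, coefficient by coefficient. If $k<r$, the width $r$ part of $\mathcal C_W$ starts in degree at least $s\ge\rho-r+1$. So only matrices of rank $r$ and index $i$ contribute in bidegree $(r,i)$, and each contributes one. The corresponding coefficient of $h_R$ is the stated number of partitions.

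(c) The unique critical matrix with $s=0$ has type $(r_*,0,0)$. Expand (3) and (4) to first order at $x=1$.

(d) Let $W$ have $k+s=\rho$, and let $W^+$ minimize $q_{W,L}$. By Lemma A.1(b), $W^+$ has rank $\rho$. Since $q_{W,\mu}\le f\le q_{W,L}$, the same lemma gives

$$
f(W)-f(W^+)\ge\frac1{2L}\sum_ae_a(W)^2\ge\frac\mu L\big(f(W)-\min f\big).
$$

Using $f(W)\le f(0)$ and then the two models at the origin, we obtain

$$
\frac{\rho\,e_1(0)^2}{2\mu}\ \ge\ f(0)-f(W^+)\ \ge\ \frac\mu L\big(f(0)-\min f\big)\ \ge\ \frac{\mu}{2L^2}\sum_ae_a(0)^2 .
$$

Rearranging proves the claim. ∎

**Proof of Corollary 8.** By Proposition 2(b), we may assume that the problem is nondegenerate. For a critical matrix $W$, the matrix $W-\nabla\ell(W)$ agrees with $Y$ on the observed entries. By Lemma A.1(a), it has exactly $k+s$ singular values above $\lambda$. Hence $\rho\ge\rho_\lambda(Y)$, and Corollary 7(a) applies. ∎

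**Verification of the table in Sec. 4.2.** Write $\nabla\ell(W)=D-\lambda I$, and put $\alpha=\lambda+5+W_{11}$ and $\beta=\lambda+4+W_{22}$. By (1), both $W\nabla\ell(W)^\top$ and $W^\top\nabla\ell(W)$ are symmetric. This gives $\alpha W_{21}=\beta W_{12}$ and $\alpha W_{12}=\beta W_{21}$. Since $\alpha+\beta=0$ would imply $f(W)>f(0)$, the matrix $W$ is symmetric.

If $W_{12}=0$, then (1) gives the four diagonal matrices. Otherwise $\alpha=\beta$ and $D=2W-(W_{11}+5)I$. If the smallest eigenvalue of $W$ were negative, $D$ would be negative on its eigenvector, whereas (1) requires the eigenvalue $2\lambda$ there. So $W\succeq0$ and $DW=0$, which gives the other two matrices.

At all six matrices, $D\preceq0$ has rank $2-k$. This gives (N1) and the excesses. The Hessian splits into the parts $\dot A=-\dot B$ and $\dot A=\dot B$. The first is positive definite because $2\lambda I-D\succ0$.

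For $k=1$, the second is the Hessian of

$$
\tfrac12(a_1^2-5)^2+\tfrac12(a_2^2-4)^2+2a_1^2a_2^2 .
$$

It is nonsingular at the listed points, with the listed indices, and the two local minima have values $8$ and $25/2$. For $k=2$ we have $D=0$, and strong convexity of $\ell$ gives (N2). ∎
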